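# VETOES AS LIMITS ON ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two random attention heads answer quadratically larger relational queries than one. We join two tokens according to a Boolean rule applied to the decisions of a fixed number of hard-attention heads, and ask for the dimension at which every query on $k$ tokens has a witness. For Gaussian heads at threshold zero we answer this for every rule. If some head has a veto, meaning that one of its decisions fixes the output, the threshold is $(1+o(1))k^2$. If no head has a veto, it is $\Theta(k)$, which is optimal among all embeddings. For the parity of two heads, $(2+o(1))k$ suffices. These bounds hold from an exponential token budget upward and do not grow with the number of tokens. The linear bound follows from a determinant inequality for Gaussian sign patterns, which we prove using the solution of the Kadison–Singer problem. The gap persists for arbitrary embeddings with $O(\log k)$-bit coordinates: one head needs dimension $\Omega(k^2/\log k)$, while every rule that depends on two or more heads needs only $O(k\log k)$.

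## 1 INTRODUCTION

A constant number of random attention heads can answer every relational query on $k$ tokens in dimension linear in $k$. A query prescribes adjacency or non-adjacency to each of $k$ tokens, and a witness is a further token that meets the prescription. A graph in which all such queries have witnesses has the *$k$-extension property*, a finite fragment of the property that defines the Rado graph.

Anonymous (2027) proposed this property as a measure of what a hard-attention head can express, joining two tokens when the inner product of their embeddings reaches a threshold. That paper shows that one head needs dimension at least $k$ and more than $2^k$ tokens. On $2^{\Theta(k)}$ tokens, it places the dimension needed by a Gaussian head between $\Omega(k^2/\log k)$ and $O(k^2)$. It asks where the Gaussian threshold lies, and conjectures that some other head reaches linear dimension.

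We show that randomness is compatible with linear dimension. The quadratic cost of Gaussian embeddings arises exactly when one head can settle an adjacency on its own.

### 1.1 Our Results

A *rule* is a nonconstant function $f:\{\pm1\}^H\to\{\pm1\}$, with $H$ fixed. An *$f$-layer* joins two tokens when $f$, applied to the decisions of $H$ heads, returns $+1$. The rule has a *veto* if fixing one input to a suitable value makes it constant. A single head, AND and OR have vetoes. The parity of two heads and the majority of three do not. A layer is *Gaussian* if its thresholds are zero and its embeddings are independent standard Gaussian vectors.

**The Linear Regime.** Every rule without a veto attains the optimal order of dimension.

**Theorem 1.1** (restated as Theorem 4.3)**.** *If $f$ has no veto, there is a constant $C$ such that a Gaussian $f$-layer of dimension $d\ge Ck$ on $n\ge2^{Ck}$ tokens has the $k$-extension property with probability at least $1-1/n$. For the parity of two heads and large $k$, dimension $(2+\varepsilon)k$ suffices, with $C$ depending on $\varepsilon$. Every $f$-layer with the property has $d=\Omega(k)$.*

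**The Quadratic Regime.** All other rules share one sharp threshold.

**Theorem 1.2** (restated as Theorem 4.6)**.** *Let $f$ have a veto, let $k$ be large, and let $n\ge2^{Ck}$ with $C=C(\varepsilon,H)$. With high probability, a Gaussian $f$-layer has the $k$-extension property if $d\ge(1+\varepsilon)k^2$, and lacks it if $d\le(1-\varepsilon)k^2$.*

The case $H=1$ closes the logarithmic gap of Anonymous (2027) and finds the leading constant.

**A Determinant Inequality.** Call $\Sigma\subseteq\{\pm1\}^H$ *free* if every coordinate takes both values on $\Sigma$. The linear regime rests on the following inequality, whose exponent does not depend on $k$.

**Theorem 1.3** (restated as Theorem 3.4)**.** *Let $y_h\sim\mathcal N(0,G_h)$, $h\le H$, be independent nondegenerate vectors in $\mathbb R^k$ whose coordinates have variance at most $1$. For all free sets $\Sigma_1,\dots,\Sigma_k$,*
$$\Pr\big[(\operatorname{sign}y_{h,i})_{h\le H}\in\Sigma_i\text{ for every }i\big]\ \ge\ c(H)^k\prod_h(\det G_h)^{13H^3}.$$

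**Arbitrary Embeddings at Bounded Precision.** When embeddings and thresholds may be chosen freely, the dividing line runs between one head and two.

**Theorem 1.4** (restated as Theorem 5.2)**.** *A single head with $B$-bit integer coordinates needs dimension $\Omega(k^2/(B+\log k))$ for the $k$-extension property. Every rule that depends on at least two heads attains the property on $2^{O(k)}$ tokens, with dimension $O(k\log k)$ and $B=O(\log k)$.*

The conjectured single head of linear dimension would therefore need $\Omega(k)$ bits per coordinate. We do not settle that conjecture for heads of unrestricted precision.

### 1.2 Our Techniques

**Volume in Place of Conditioning.** In dimension $O(k)$, an exponentially large pool contains $k$-sets that are nearly dependent. One dependency at precision $\delta$ can shrink a sign cone to measure about $\delta^{k-1}$, yet it costs the Gram determinant only a factor $\delta^2$. All $k$-sets keep fairly large determinants, so we bound the probability of a witness by a fixed power of the determinant.

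**Scaling and Partitioning.** We rescale the scores so that every token carries the same small share of each head's near-dependencies. The theorem of Marcus, Spielman and Srivastava (2015) then assigns each token to a head, in such a way that the tokens of a head can absorb all of its dependencies. Freeness gives each token a line of acceptable score vectors along which its own head's score changes sign. Choosing a point on every line is then a well-conditioned linear problem.

**Short Sums.** For the quadratic lower bound we count $k$-sets with a short sum. We choose the radius so that the expected count is $n^{\Omega(k)}$, which makes heavily overlapping pairs negligible in the second moment. Averaging the cone measure over the set removes any need for a conditioning hypothesis.

### 1.3 Other Related Work

**Attention and Extension.** The closest work is Anonymous (2027). From it we take the single-head model, the question, and the plan of finding a nearly opposed set by a second moment. The model is the dot-product representation of Reiterman et al. (1989). Sun et al. (2026) study Ramsey properties of Boolean combinations of such representations.

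**The Number of Heads.** Rajaraman et al. (2026) and Hsu & Xu (2026) bound the number of heads needed to compute the parity of an input sequence. Here parity is one way to combine heads, and the resource is dimension. Bun & Juvekar (2026) show that intersecting two relations can raise sign-rank exponentially. Their separation concerns one specific relation, whereas Theorem 1.4 concerns all relations with the extension property.

**Precision.** Weller et al. (2026) and Bangachev et al. (2026) use packing arguments to bound the dimension needed to retrieve every $k$-subset at a given margin. The latter pack linear combinations of embeddings. The lower bound in Theorem 1.4 is an elementary argument of the same kind.

**Gaussian Sign Patterns.** Bakshi (2026) bounds the probability of a single orthant through the inverse covariance. Our inequality concerns unions of orthants and is false for a single one. Its scaling step is a regularized form of the normalizations of Barthe (1998) and Forster (2002). Its partition step adapts the block construction in Corollary 1.5 of Marcus et al. (2015).

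### 1.4 Discussion

At a large dimension $d$ and with enough tokens, one Gaussian head answers all queries up to size $(1+o(1))\sqrt d$. The parity of two such heads answers all queries up to size $(\frac12-o(1))d$. Doubling the width of one head gains only a factor $\sqrt2$, so the improvement comes from thresholding the two halves separately.

### 1.5 Open Problems

**One Head at Unrestricted Precision.** Theorem 5.2 and Remark 5.3 rule out a single head of linear dimension unless its margin is exponentially small. Whether exactly linear dimension is possible in that remaining case is not decided here.

**The Last Logarithm.** We do not know whether the union of two heads can reach dimension $O(k)$ at logarithmic precision. We also do not know the leading constant for any rule without a veto.

## 2 PRELIMINARIES

### 2.1 Queries, Rules and Layers

Throughout, $k\ge2$.

**Definition 2.1.** A *query* in a graph on $n\ge k$ vertices is a $k$-set $S$ together with $s\in\{\pm1\}^S$. A *witness* is a vertex $z\notin S$ that is adjacent to $i\in S$ exactly when $s_i=+1$. The graph has the *$k$-extension property*, written $\mathrm{EP}_k$, if every query has a witness.

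Queries on fewer tokens are then answered too, by padding. Different patterns on $S$ need different witnesses, so $\mathrm{EP}_k$ forces $n\ge2^k$.

**Definition 2.2.** An *$f$-layer of dimension $d$* on a token set $V$ consists of maps $\varphi_h:V\to\mathbb R^d$ and thresholds $\tau_h\in\mathbb R$, for $h\le H$. For distinct $u,v$, let $\sigma_h=+1$ if $\langle\varphi_h(u),\varphi_h(v)\rangle\ge\tau_h$, and $\sigma_h=-1$ otherwise. The tokens are adjacent when $f(\sigma)=+1$. The layer is *Gaussian* if all $\tau_h=0$ and all $\varphi_h(v)$ are independent $\mathcal N(0,I_d)$ vectors. It is *$B$-bit* if all coordinates are integers of absolute value at most $2^B$.

A rule has no veto exactly when $f^{-1}(+1)$ and $f^{-1}(-1)$ are both free. This requires $H\ge2$.

### 2.2 Gaussian Vectors

**Fact 2.3** (Šidák, 1967; Anderson, 1955)**.** *Let $y$ be a centered Gaussian vector. Then $\Pr[|y_a|<r_a\text{ for all }a]\ge\prod_a\Pr[|y_a|<r_a]$. For every symmetric convex set $A$ and every vector $m$, $\Pr[y+m\in A]\le\Pr[y\in A]$.*

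**Fact 2.4** (see Muirhead, 1982)**.** *Let $W$ be the Gram matrix of $k\le d$ independent $\mathcal N(0,I_d)$ vectors.*

1. *$\det W$ is a product of independent $\chi^2_{d-j+1}$ variables, $1\le j\le k$.*
2. *For fixed $s\ne0$, $\|s\|^2/(s^\top W^{-1}s)$ has law $\chi^2_{d-k+1}$.*
3. *The Gram determinant of the normalized vectors is a product of independent $\mathrm{Beta}(\frac{d-j+1}2,\frac{j-1}2)$ variables, $2\le j\le k$.*

### 2.3 The Kadison–Singer Theorem

**Fact 2.5** (Marcus et al., 2015, Theorem 1.4)**.** *Let $v_1,\dots,v_k$ be independent, finitely supported random vectors with $\sum_i\mathbb E\,v_iv_i^\top\preceq I$ and $\mathbb E\|v_i\|^2\le\epsilon$. With positive probability, $\|\sum_iv_iv_i^\top\|\le(1+\sqrt\epsilon)^2$.*

The cited statement assumes that the expectations sum to exactly $I$. Adding short deterministic vectors reduces our form to it.

## 3 A DETERMINANT INEQUALITY FOR SIGN PATTERNS

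A standard shift estimate turns one good score vector into a probability bound.

**Lemma 3.1** (shifted box; proved in Appendix A)**.** *Let $y\sim\mathcal N(0,G)$, where $G\succ0$ has diagonal entries at most $1$. For every vector $m$ and all positive radii $r_a$,*
$$\Pr\big[|y_a-m_a|<r_a\text{ for all }a\big]\ \ge\ e^{-m^\top G^{-1}m/2}\prod_a\tfrac12\min(1,r_a).$$

The next two lemmas prepare the construction of that vector.

**Lemma 3.2** (scaling; proved in Appendix A)**.** *Let $G\succ0$ be $N\times N$ with diagonal entries at most $1$, and let $0<\theta\le\frac12$. There is a diagonal matrix $0\prec D\preceq I$ such that $K=D^{1/2}(G+D)^{-1}D^{1/2}$ has every diagonal entry equal to $\theta$, and*
$$\det D\ge(2^{-N}\det G)^{1/\theta}.$$

**Lemma 3.3** (assigning tokens to heads; proved in Appendix A)**.** *Let $H\ge2$, and let $0\preceq K_h\preceq I$, $h\le H$, be $k\times k$ matrices with diagonal entries at most $1/(25H^3)$. There is a map $\pi:[k]\to[H]$ such that, for every $h$, the principal submatrix of $K_h$ on $\{i:\pi(i)\ne h\}$ has norm at most $1-\frac1{2H}$.*

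**Theorem 3.4** (restatement of Theorem 1.3; proved in Appendix A)**.** *For each $H\ge2$ there is $c>0$ with the following property. Let $G_1,\dots,G_H\succ0$ be $k\times k$ with diagonal entries at most $1$, and let $y_h\sim\mathcal N(0,G_h)$ be independent. If $\Sigma_1,\dots,\Sigma_k\subseteq\{\pm1\}^H$ are free, then*
$$\Pr\big[(\operatorname{sign}y_{h,i})_{h\le H}\in\Sigma_i\text{ for every }i\big]\ \ge\ c^k\prod_h(\det G_h)^{13H^3}.$$

For parity, a direct argument gives a better exponent.

**Proposition 3.5** (proved in Appendix A)**.** *In the same setting with $H=2$, every $s\in\{\pm1\}^k$ satisfies*
$$\Pr\big[\operatorname{sign}(y_{1,i}\,y_{2,i})=s_i\text{ for every }i\big]\ \ge\ 2^{-k}(\det G_1\det G_2)^{1/2}.$$

**Remark 3.6.** Freeness cannot be dropped. The matrix $G=I-(1-\delta^2)\mathbf 1\mathbf 1^\top/k$ has determinant $\delta^2$. By the simplex computation in the proof of Lemma 4.5, its positive orthant has probability $O_k(\delta^{k-1})$. If all $\Sigma_i$ force one head to be positive, the exponent must therefore grow with $k$.

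## 4 THE VETO DICHOTOMY

### 4.1 From Gram Matrices to Witnesses

For a query $(S,s)$ and independent Gaussian embeddings, let $q(S,s)$ be the probability that a given token outside $S$ is a witness, conditional on the embeddings of $S$.

**Lemma 4.1** (proved in Appendix A)**.** *For every $\eta>0$ there is $C$ such that the following holds for $n\ge2^{Ck}$. With probability at least $1-\frac1{2n}$, every query with $q(S,s)\ge n^{\eta-1}$ has a witness. The same holds for any notion of witness determined by $s$ and by the embeddings of $S$ and the candidate.*

Put $M=2d+16\ln n$. For a $k$-set $S$, let $G_h$ be the Gram matrix of its embeddings in head $h$, divided by $M$. Conditional on these embeddings, a candidate's score vectors against $S$, divided by $\sqrt M$, are independent with laws $\mathcal N(0,G_h)$.

**Lemma 4.2** (uniform Gram estimates; proved in Appendix A)**.** *Let $0<\eta\le1$, $d\ge2k$ and $n\ge\max(6,H)$, and put*
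$$\beta=\frac{(1+\eta)k+2}{d-k}.$$
*There is $c=c(\eta,H)>0$ such that, with probability at least $1-\frac1{2n}$, the following hold for every $k$-set. Each $G_h$ is positive definite with diagonal entries at most $1$, and*

1. *$\prod_h(\det G_h)^{1/2}\ge c^kn^{-\beta}$;*
2. *for all $s_1,\dots,s_H\in\{\pm1\}^k$, the numbers $\delta_h=\min\big(1,\,k/(s_h^\top G_h^{-1}s_h)\big)^{1/2}$ satisfy $\prod_h\delta_h\ge c\,n^{-\beta}$.*

### 4.2 Rules without a Veto Are Linear

**Theorem 4.3** (restatement of Theorem 1.1; proved in Appendix A)**.**

1. *If $f$ has no veto, there is $C=C(H)$ such that, for $n\ge2^{Ck}$ and $d\ge Ck$, the Gaussian $f$-layer has $\mathrm{EP}_k$ with probability at least $1-1/n$.*
2. *If $f(\sigma)=\sigma_1\sigma_2$ and $0<\varepsilon<1$, there is $C=C(\varepsilon)$ such that the same conclusion holds for $k\ge C$, $n\ge2^{Ck}$ and $d\ge(2+\varepsilon)k$.*
3. *Every layer of $H$ heads with $\mathrm{EP}_k$ has $d\ge c(H)k$, whatever its rule, embeddings and thresholds.*

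A single head with separate queries and keys already makes two decisions about each pair, and these are enough.

**Corollary 4.4** (proved in Appendix A)**.** *Give each token $v$ independent $\mathcal N(0,I_d)$ vectors $x_v,x'_v$, and write $u\to v$ when $\langle x_u,x'_v\rangle\ge0$. Join $u$ and $v$ when both or neither of $u\to v$ and $v\to u$ hold. Under the conditions of Theorem 4.3(2), this graph has $\mathrm{EP}_k$ with probability at least $1-1/n$.*

### 4.3 Rules with a Veto Are Quadratic

A veto lets one query demand the same decision from one head on all $k$ tokens. Below dimension $(1-\varepsilon)k^2$, some such demand goes unmet.

**Lemma 4.5** (proved in Appendix A)**.** *For $0<\varepsilon<1$ there is $C$ such that the following holds for $k\ge C$, $n\ge2^{Ck}$ and $1\le d\le(1-\varepsilon)k^2$. Let $x_1,\dots,x_n$ be independent $\mathcal N(0,I_d)$ vectors. With probability at least $1-n^{-\varepsilon/16}$, there is a $k$-set $S$ such that, for every $z\notin S$, the scores $\langle x_z,x_i\rangle$, $i\in S$, include both a positive and a negative number.*

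**Theorem 4.6** (restatement of Theorem 1.2; proved in Appendix A)**.** *Let $f$ have a veto and let $0<\varepsilon<1$. There is $C=C(\varepsilon,H)$ such that, for $k\ge C$ and $n\ge2^{Ck}$, the Gaussian $f$-layer*

1. *has $\mathrm{EP}_k$ with probability at least $1-1/n$ if $d\ge(1+\varepsilon)k^2$;*
2. *fails $\mathrm{EP}_k$ with probability at least $1-n^{-\varepsilon/16}$ if $d\le(1-\varepsilon)k^2$.*

## 5 BOUNDED PRECISION: ONE HEAD AGAINST TWO

Rounding an embedding requires witnesses whose scores stay away from the thresholds. We obtain them by showing that large principal minors put every vector of a system close to its partner in one orthonormal system.

**Lemma 5.1** (proved in Appendix A)**.** *Let $G\succ0$ have unit diagonal, and suppose every principal submatrix satisfies $\det G_U\ge e^{-\rho|U|}$. There is a matrix $F=G^{1/2}T$, with $\|T\|\le1$, such that every row of $F-I$ has squared norm at most $\rho$.*

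**Theorem 5.2** (restatement of Theorem 1.4; proved in Appendix A)**.**

1. *If $f$ depends on only one head, every $B$-bit $f$-layer on $n$ tokens with $\mathrm{EP}_k$ has*
$$d\ \ge\ \frac{\lfloor k/2\rfloor\log_2(n/k)}{B+1+\log_2k}\ =\ \Omega\Big(\frac{k^2}{B+\log k}\Big).$$
2. *If $f$ depends on at least two heads, there is an $O(\log k)$-bit $f$-layer of dimension $O(k\log k)$ on $2^{O(k)}$ tokens with $\mathrm{EP}_k$.*

Part (2) includes AND and OR. It uses nonzero thresholds for them, which is why it does not conflict with Theorem 4.6.

**Remark 5.3.** Part (1) has a version for real embeddings in the unit ball whose scores all lie at distance at least $\mu$ from the threshold. Its proof shows that the sums over distinct $j$-sets, for $j=\lfloor k/2\rfloor$, are at least $2\mu$ apart. Comparing volumes gives $\binom nj\le(1+j/\mu)^d$. Thus $d=O(k)$ forces $\mu\le2^{-\Omega(k)}$.

## AI USE STATEMENT

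The proofs and text of this paper were produced by Claude (Anthropic).

## REPRODUCIBILITY STATEMENT

There are no experiments. Appendix A proves all new statements from Facts 2.3–2.5 and from classical results named where they are used.

## REFERENCES

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the AMS*, 6:170–176, 1955.

Anonymous. Infinite graphs as limits on attention. Submission to ICLR, 2027.

Ainesh Bakshi. On the approximability of Boolean Max-$k$-CSP. arXiv:2608.05331, 2026.

Kiril Bangachev, Guy Bresler, Jonathan Kogan, and Yury Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

Franck Barthe. On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, 134:335–361, 1998.

Mark Bun and Mandar Juvekar. UPP$^{\mathrm{cc}}$ is not closed under intersection. arXiv:2610.37634, 2026.

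Jürgen Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65:612–625, 2002.

Daniel Hsu and Mingyue Xu. Attention-based representations for multi-task computation. arXiv:2608.04243, 2026.

Adam W. Marcus, Daniel A. Spielman, and Nikhil Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182:327–350, 2015.

Robb J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

Rajmohan Rajaraman, Ravi Sundaram, and Amanuel Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.

Jan Reiterman, Vojtěch Rödl, and Edita Šiňajová. Embeddings of graphs in Euclidean spaces. *Discrete & Computational Geometry*, 4:349–364, 1989.

Zbyněk Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62:626–633, 1967.

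Shuang Sun, Yan Wang, and Jiasheng Zeng. A single-exponential Erdős–Hajnal bound for graphs of bounded VC-dimension. arXiv:2607.09049, 2026.

Orion Weller, Michael Boratko, Iftekhar Naim, and Jinhyuk Lee. On the theoretical limitations of embedding-based retrieval. In *ICLR*, 2026.

R. S. Wenocur and R. M. Dudley. Some special Vapnik–Chervonenkis classes. *Discrete Mathematics*, 33:313–318, 1981.

## A DEFERRED PROOFS

**Proof of Lemma 3.1.** Let $A=\prod_a(-r_a,r_a)$. A change of variables and the symmetry of $A$ give
$$\Pr[y\in m+A]=e^{-m^\top G^{-1}m/2}\,\mathbb E\big[\cosh(m^\top G^{-1}y)\mathbf 1_A(y)\big]\ge e^{-m^\top G^{-1}m/2}\Pr[y\in A].$$
Now apply Fact 2.3. A centered Gaussian of variance at most $1$ lies in $(-r,r)$ with probability at least $\frac12\min(1,r)$. □

**Proof of Lemma 3.2.** On positive diagonal matrices define
$$\Phi(D)=\ln\det(G+D)-\theta\ln\det D.$$
With $\lambda=\lambda_{\min}(G)>0$ we have $\Phi(D)\ge\sum_a[\ln(\lambda+D_{aa})-\theta\ln D_{aa}]$. Each summand is bounded below and tends to infinity as $D_{aa}$ tends to $0$ or to $\infty$. Hence $\Phi$ has a minimizer $D$. The derivative of $\Phi$ in $\ln D_{aa}$ is $K_{aa}-\theta$, so $K_{aa}=\theta$.

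A positive definite matrix $P$ satisfies $(P^{-1})_{aa}\ge1/P_{aa}$. Therefore $\theta\ge D_{aa}/(1+D_{aa})$, and so $D_{aa}\le1$. Finally, by Hadamard's inequality,
$$\ln\det G-\theta\ln\det D\le\Phi(D)\le\Phi(I)\le N\ln2.\qquad\square$$

**Proof of Lemma 3.3.** Put $u_{h,i}=K_h^{1/2}e_i$. Choose all $\pi(i)\in[H]$ and all signs $\epsilon_{h,i}$ independently and uniformly, and set
$$v_i=\sqrt{\tfrac H{H-1}}\ \big(\epsilon_{h,i}\,\mathbf 1[\pi(i)\ne h]\,u_{h,i}\big)_{h\le H}\in\mathbb R^{kH}.$$
The signs cancel the off-diagonal blocks in expectation, so $\sum_i\mathbb E\,v_iv_i^\top=\bigoplus_hK_h\preceq I$. Also $\|v_i\|^2\le1/(25H^2)$. By Fact 2.5, some outcome has
$$\Big\|\sum_iv_iv_i^\top\Big\|\le\Big(1+\frac1{5H}\Big)^2\le1+\frac1{2H}.$$
The $h$th diagonal block then gives
$$\Big\|\sum_{i:\pi(i)\ne h}u_{h,i}u_{h,i}^\top\Big\|\le\Big(1-\frac1H\Big)\Big(1+\frac1{2H}\Big)\le1-\frac1{2H}.$$
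The principal submatrix in the statement is the Gram matrix of these vectors, so it has the same norm. □

**Proof of Theorem 3.4.** Index $\mathbb R^{kH}$ by pairs $(h,i)$. Apply Lemma 3.2 to $G=\bigoplus_hG_h$ with $\theta=1/(25H^3)$. The resulting matrix $K=\bigoplus_hK_h$ satisfies $0\prec K\prec I$ and $D^{-1/2}GD^{-1/2}=K^{-1}-I$. Consequently, for every vector $v$,
$$m=D^{1/2}(I-K)v\quad\Longrightarrow\quad m^\top G^{-1}m=v^\top K(I-K)v\le\tfrac14\|v\|^2.\tag{1}$$
We will find a short $v$ for which $(I-K)v$ has acceptable signs and coordinates that are not too small.

*One line for each token.* Take $\pi$ from Lemma 3.3. Fix $i$ and put $h=\pi(i)$. By freeness there are $\sigma,\sigma'\in\Sigma_i$ with $\sigma_h=+1$ and $\sigma'_h=-1$. Let $J$ be the set of coordinates on which they differ, and put $\kappa=1/(4H^{3/2})$. Define
$$a_i=\sum_{g\notin J}\sigma_ge_{g,i},\qquad \tilde b_i=e_{h,i}+\kappa\sum_{g\in J\setminus\{h\}}\sigma_ge_{g,i},\qquad b_i=\tilde b_i/\|\tilde b_i\|.$$
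For $t\ne0$, the $H$ coordinates of $a_i+tb_i$ that belong to token $i$ have sign vector $\sigma$ or $\sigma'$. Since $\|\tilde b_i\|\le2$, each of them has absolute value at least $\frac\kappa2\min(1,|t|)$. The $b_i$ are orthonormal, and $a=\sum_ia_i$ is orthogonal to all of them.

*Invertibility transverse to the lines.* Let $Q$ be the projection onto the orthogonal complement of the $b_i$. Let $Q_0$ be the projection onto the orthogonal complement of the $e_{\pi(i),i}$. The difference $Q-Q_0$ is block diagonal over tokens. The norm of its $i$th block is the sine of the angle between $b_i$ and $e_{\pi(i),i}$, which is at most $\kappa\sqrt H=\frac1{4H}$. Hence, by Lemma 3.3,
$$\|QKQ\|=\|K^{1/2}QK^{1/2}\|\le\|Q_0KQ_0\|+\frac1{4H}\le1-\frac1{4H}.$$
So $R=(I-QKQ)^{-1}$ exists, commutes with $Q$, and has norm at most $4H$.

*A point on every line.* Let $\gamma_1,\dots,\gamma_k$ be independent standard Gaussians, and put
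$$w=\sum_i\gamma_ib_i,\qquad w'=R(a+QKw),\qquad v=w+w',\qquad z=(I-K)v.$$
Then $Qw=0$ and $Qw'=w'$, so
$$Qz=(I-QKQ)w'-QKw=a.$$
Thus $z=\sum_i(a_i+t_ib_i)$, where
$$t_i=\langle b_i,z\rangle=\gamma_i-b_i^\top Kw-b_i^\top KR(a+QKw).$$

*Staying away from zero.* The matrix $K$ is block diagonal over heads, and $b_i$ has at most one nonzero coordinate in each head. Therefore $b_i^\top Kb_i=\theta$, and $\|Kb_i\|^2\le\theta$ because $K^2\preceq K$. The coefficient of $\gamma_i$ in $t_i$ is
$$1-b_i^\top Kb_i-b_i^\top KRQKb_i\ \ge\ 1-(1+4H)\theta\ \ge\ \tfrac12.$$
So $t_i$ is a Gaussian with density at most $1$, and $\mathbb E\ln^+(1/|t_i|)\le2$. Since $w\perp w'$, $\mathbb Ew=0$ and $\|a\|^2\le(H-1)k$, we also have
$$\mathbb E\|v\|^2\le k+16H^2(\|a\|^2+k)\le17H^3k.$$
We may therefore fix an outcome in which every $t_i\ne0$ and
$$\tfrac18\|v\|^2+H\sum_i\ln^+\frac1{|t_i|}\ \le\ 3H^3k.\tag{2}$$

*The probability.* Put $m=D^{1/2}z$ and apply Lemma 3.1 with radii $|m_{h,i}|$. Every point of this box has the signs of $z$, so it satisfies all $k$ constraints. By (1), (2) and $D\preceq I$, the box has probability at least
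$$e^{-\|v\|^2/8}(\det D)^{1/2}\prod_i\Big(\frac\kappa4\min(1,|t_i|)\Big)^H\ \ge\ e^{-3H^3k}\Big(\frac\kappa4\Big)^{kH}\big(2^{-kH}\det G\big)^{1/(2\theta)}.$$
The theorem follows because $\det G\le1$ and $1/(2\theta)\le13H^3$. □

**Proof of Proposition 3.5.** Conjugating $G_2$ by $\operatorname{diag}(s)$ reduces the claim to $s=\mathbf 1$. Let $p_h$ be the density of $y_h$, and let $P_h(\sigma)$ be its mass on the orthant $\sigma$. Apply Cauchy–Schwarz first over the orthants and then within each:
$$\sum_\sigma P_1(\sigma)P_2(\sigma)\ge2^{-k}\Big(\sum_\sigma\sqrt{P_1(\sigma)P_2(\sigma)}\Big)^2\ge2^{-k}\Big(\int\sqrt{p_1p_2}\Big)^2.$$
The last integral is the Hellinger affinity of two Gaussians. Its square equals
$$\frac{(\det G_1\det G_2)^{1/2}}{\det\frac12(G_1+G_2)},$$
and the denominator is at most $1$ by Hadamard's inequality. □

**Proof of Lemma 4.1.** Given the embeddings of $S$, the $n-k\ge n/2$ candidates are independent. So a fixed query has $q\ge n^{\eta-1}$ and no witness with probability at most $e^{-n^\eta/2}$. There are at most $(2n)^k$ queries. Since $k\le\log_2n$, we have $(2n)^ke^{-n^\eta/2}\le\frac1{2n}$ once $n$ is large in terms of $\eta$. □

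**Proof of Lemma 4.2.** Positive definiteness holds almost surely. From $\mathbb E\,e^{\chi^2_d/4}=2^{d/2}$ we get $\Pr[\chi^2_d>M]\le n^{-4}$. Hence all $nH$ squared norms are at most $M$, except with probability $n^{-2}$. This gives the bound on the diagonals.

Put $r=d-k$, so that $k\le r$ and $d\le2r$. Restricting the Gamma integral to $[d/2,\infty)$ shows that $\Gamma(\frac{r+1}2)\ge(d/2)^{(r-1)/2}e^{-d/2}$. For $\xi\sim\chi^2_{r+1}$ it follows that
$$\mathbb E\,(d/\xi)^{r/2}=\frac{(d/2)^{r/2}\sqrt\pi}{\Gamma(\frac{r+1}2)}\le\sqrt{\pi d/2}\;e^{d/2}\le e^d.\tag{3}$$
The upper bound also holds when $\xi$ has more degrees of freedom.

Fix a $k$-set, and let $W_h=MG_h$ and $Y=\prod_h\det(W_h/d)^{1/2}$. Fact 2.4(1) and (3) give $\mathbb EY^{-r}\le e^{dkH}$. By Markov's inequality, except with probability $n^{-k-2}$,
$$Y\ge e^{-2kH}n^{-(k+2)/r}.$$

Now fix $s_1,\dots,s_H$ as well. By Fact 2.4(2), the variables $\xi_h=k/(s_h^\top W_h^{-1}s_h)$ are independent with law $\chi^2_{r+1}$. So $Y'=\prod_h\min(1,\xi_h/d)^{1/2}$ satisfies $\mathbb EY'^{-r}\le(1+e^d)^H\le e^{2dH}$. Except with probability $2^{-kH}n^{-k-2}$,
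$$Y'\ge e^{-5H}n^{-(k+2)/r}.$$

A union bound over sets and signs brings the total failure probability to at most $3n^{-2}\le\frac1{2n}$. The product in part (1) equals $(d/M)^{kH/2}Y$, and the product in part (2) is at least $(d/M)^{H/2}Y'$. Both parts now follow from
$$\frac Md=2+\frac{16\ln n}d\le\frac{16H}\eta\Big(1+\frac{\eta\ln n}{Hd}\Big)\le\frac{16H}\eta\,n^{\eta/(Hd)}.\qquad\square$$

**Proof of Theorem 4.3.** (1) Use Lemma 4.2 with $\eta=1$, so that $\beta\le3k/(d-k)$. For a query $(S,s)$, the sets $\Sigma_i=f^{-1}(s_i)$ are free. On the event of Lemma 4.2, Theorem 3.4 gives
$$q(S,s)\ge c_1^k\,n^{-26H^3\beta},\qquad c_1=c_1(H)>0.$$
For $C$ large, $d\ge Ck$ makes the second factor at least $n^{-1/4}$, and $n\ge2^{Ck}$ does the same for the first. Lemma 4.1 with $\eta=\frac12$ finishes the proof.

(2) Take $\eta=\varepsilon/8$ and $k\ge2/\eta$. Then $\beta\le(1+2\eta)/(1+8\eta)\le1-2\eta$. Proposition 3.5 and Lemma 4.2 give $q(S,s)\ge(c/2)^kn^{2\eta-1}$, which is at least $n^{\eta-1}$ for $C$ large. Apply Lemma 4.1.

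(3) We may assume $d\le k$. Halfspaces in $\mathbb R^d$ with a fixed threshold have VC dimension at most $d$ (Wenocur & Dudley, 1981). By the Sauer–Shelah lemma, one head produces at most $(ek/d)^d$ patterns on a $k$-set. Hence $2^k\le(ek/d)^{dH}$. With $x=d/k$ this reads $Hx\log_2(e/x)\ge1$, which bounds $x$ away from zero. □

**Proof of Corollary 4.4.** Condition on the vectors of $S$. The score vectors $(\langle x_z,x'_i\rangle)_{i\in S}$ and $(\langle x_i,x'_z\rangle)_{i\in S}$ are independent centered Gaussians. Their covariances are the Gram matrices of the $x'_i$ and of the $x_i$. Adjacency is the parity of the two signs, so the proof of Theorem 4.3(2) applies unchanged. □

**Proof of Lemma 4.5.** Put $\eta=\varepsilon/8$ and $\delta=n^{-(1+\eta)/(k-1)}$. Fix $k$ disjoint pools of $N=\lfloor n/k\rfloor$ tokens each. For $C$ large, $N\ge n^{1-\eta}$. Call a set $S$ with one token from each pool *short* if
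$$\Big\|\sum_{i\in S}x_i\Big\|\le\delta\sqrt{2kd}.$$
Let $p$ be the probability that a fixed such set is short, and let $Z$ count the short sets.

*The first moment.* For $g\sim\mathcal N(0,I_d)$ and $\lambda\ge1$, a change of variables gives
$$\Pr[\|g\|\le\lambda t]\le\lambda^d\Pr[\|g\|\le t].\tag{4}$$
Markov's inequality gives $\Pr[\|g\|^2\le2d]\ge\frac12$, and so $p\ge\delta^d/2$. For $k$ large,
$$\frac{(1+\eta)d}{k-1}\le(1+2\eta)(1-8\eta)k\le(1-6\eta)k.$$
Therefore $\mu=\mathbb EZ=N^kp\ge\frac12n^{5\eta k}$.

*The second moment.* Disjoint sets are independent. Let $p_a$ be the probability that a set is short, given that another set sharing exactly $a$ of its tokens is short. Then
$$\frac{\operatorname{Var}Z}{\mu^2}\le\frac1\mu\sum_{a=1}^k\binom kaN^{k-a}p_a.$$
For $a>(1-\eta)k$ use $p_a\le1$. These terms total at most $2^kn^{\eta k}/\mu\le1/n$.

For $a\le(1-\eta)k$, condition on the vectors of the other set. The sum in question is then a shifted $\mathcal N(0,(k-a)I_d)$ vector. By Fact 2.3, (4) and $d\le k^2$,
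$$p_a\le p\Big(\frac k{k-a}\Big)^{d/2}\le p\exp\Big(\frac{da}{2(k-a)}\Big)\le p\,e^{ak/(2\eta)}.$$
These terms total at most $\sum_{a\ge1}(ke^{k/(2\eta)}/N)^a$, which is at most $n^{-1/2}$ for $C$ large. Chebyshev's inequality gives $\Pr[Z\le\mu/2]\le8n^{-1/2}$.

*Short sets rarely have a one-sided token.* Fix $S$ and $z\notin S$. Condition on $u=x_z/\|x_z\|$ and on $T=\sum_{i\in S}x_i$, and put $t=\langle T,u\rangle$. The deviations $x_i-T/k$ are independent of $(T,u)$. So the vector $(\langle x_i,u\rangle)_{i\in S}$ is a standard Gaussian on the hyperplane with coordinate sum $t$, and its density there is at most $(2\pi)^{-(k-1)/2}$. The points of this hyperplane whose coordinates are all nonnegative or all nonpositive form a simplex of volume $\sqrt k\,|t|^{k-1}/(k-1)!$.

Now average over $u$, for a value of $T$ that makes $S$ short. For even $j$, a uniform unit vector satisfies $\mathbb Eu_1^j\le(j-1)!!/d^{j/2}\le(j/d)^{j/2}$. Taking the even $j\in\{k-1,k\}$ and using Lyapunov's inequality gives $\mathbb E|t|^{k-1}\le(\sqrt2\,\delta k)^{k-1}$. Since $k!\ge\sqrt{2\pi k}\,(k/e)^k$, the probability that $z$ is one-sided on $S$ is at most
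$$\frac{\sqrt k\,(\delta k)^{k-1}}{\pi^{(k-1)/2}(k-1)!}\le\Big(\frac e{\sqrt\pi}\Big)^k\delta^{k-1}\le2^kn^{-1-\eta}.$$

Let $Z'$ count the short sets that have a one-sided token. Then $\mathbb EZ'\le2^kn^{-\eta}\mu$, and so $\Pr[Z'\ge\mu/2]\le2^{k+1}n^{-\eta}$. Thus $Z>Z'$ except with probability $8n^{-1/2}+2^{k+1}n^{-\eta}$. For $C$ large this is at most $n^{-\eta/2}=n^{-\varepsilon/16}$. □

**Proof of Theorem 4.6.** (1) Take $\eta=\varepsilon/8$ and $k\ge2/\eta$. Then
$$k\beta\le\frac{1+2\eta}{1+7\eta}\le1-2\eta.$$
Given a query, choose for each of its tokens an input on which $f$ takes the required value. This prescribes a sign vector $s_h\in\{\pm1\}^k$ for each head. On the event of Lemma 4.2, apply Lemma 3.1 in head $h$ with center $\delta_hs_h$ and all radii equal to $\delta_h$. Since $\delta_h^2\,s_h^\top G_h^{-1}s_h\le k$,
$$q\ \ge\ \prod_he^{-k/2}(\delta_h/2)^k\ \ge\ c_1^kn^{-k\beta},\qquad c_1=c_1(\varepsilon,H)>0.$$
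This is at least $n^{\eta-1}$ for $C$ large. Apply Lemma 4.1.

(2) Suppose $f=\omega$ whenever $\sigma_h=e$. Take the set $S$ that Lemma 4.5 provides for head $h$. Every $z\notin S$ has $\sigma_h=e$ against some token of $S$. So the query $s\equiv-\omega$ on $S$ has no witness. □

**Proof of Lemma 5.1.** The set $\mathcal F=\{G^{1/2}T:\|T\|\le1\}$ is compact and convex. Given a probability vector $p$, order the indices so that $p_1\ge p_2\ge\cdots$. Let $L\in\mathcal F$ be the Cholesky factor of $G$ in this order. By the arithmetic–geometric mean inequality, for every $j$,
$$\sum_{i\le j}L_{ii}\ge j(\det G_{[j]})^{1/(2j)}\ge j(1-\rho/2).$$
Summation by parts gives $\sum_ip_iL_{ii}\ge1-\rho/2$. By the minimax theorem, a single $F\in\mathcal F$ has $F_{ii}\ge1-\rho/2$ for all $i$. The rows of $F$ have norm at most $1$, because $FF^\top\preceq G$. Hence row $i$ of $F-I$ has squared norm at most $2-2F_{ii}\le\rho$. □

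**Proof of Theorem 5.2, lower bound.** Complementing a graph preserves $\mathrm{EP}_k$, so we may assume the layer is one head $(\varphi,\tau)$. Put $j=\lfloor k/2\rfloor$, and suppose two distinct $j$-sets have the same sum of embeddings. Removing their intersection leaves disjoint nonempty sets $A,A'$ of equal size and equal sum. By $\mathrm{EP}_k$, some token $z$ is adjacent to all of $A$ and to none of $A'$. Then
$$|A|\tau\le\sum_{i\in A}\langle\varphi(z),\varphi(i)\rangle=\sum_{i\in A'}\langle\varphi(z),\varphi(i)\rangle<|A'|\tau,$$
a contradiction. The $\binom nj\ge(n/k)^j$ sums are therefore distinct. They take at most $(k2^{B+1})^d$ values, which gives the bound. The asymptotic form uses $n\ge2^k$. □

**Proof of Theorem 5.2, upper bound.**

*Reduction to two heads.* Some restriction of $f$ to two coordinates depends on both. To see this, suppose otherwise, and take a coordinate $h$ that is pivotal at some input. On each square through that input that contains direction $h$, the function then depends only on $h$. So flipping any other coordinate preserves both the value of $f$ and the pivotality of $h$. Iterating shows that $f$ depends only on $h$, a contradiction.

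Hold the remaining heads at the values this restriction requires, using zero embeddings and thresholds $\pm1$. We may thus assume $H=2$.

*Targets.* There are $\tau\in\mathbb R^2$ and $p_+,p_-\in[-2,2]^2$ with the following property: $f(\operatorname{sign}(y-\tau))=s$ whenever $y$ is at $\ell_\infty$-distance less than $1$ from $p_s$ or from $-p_s$.

- If $f$ is parity or its negation, take $\tau=0$ and the points $(1,1)$ and $(1,-1)$.
- Otherwise one input $\sigma^*$ has a different value from the other three. Take $\tau=-\sigma^*$, the point $0$ for the value $f(\sigma^*)$, and the point $(2\sigma_1^*,-2\sigma_2^*)$ for the other value.

*The embeddings.* Let $n=2^{Ck}$, where the integer $C\ge24$ is large enough for Lemma 4.1 at $\eta=\frac12$. Put $\rho=1/(128\ln(8k))$. Take independent Gaussian embeddings in a dimension $d=O(k\log k)$ that is divisible by $4$ and satisfies $\rho d/4\ge k+2\ln n$. By Gaussian concentration, with a large enough implied constant, all norms lie in $[0.9\sqrt d,1.1\sqrt d]$ except with probability $1/n$.

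In this proof, $G_h$ denotes the Gram matrix of the *normalized* embeddings in head $h$. Since $d\ge4k$, each Beta variable $\zeta$ in Fact 2.4(3) satisfies
$$\mathbb E\,\zeta^{-d/4}=\prod_{l=1}^{d/4}\frac{d/2-l}{(d-j+1)/2-l}\le\Big(1+\frac{4k}d\Big)^{d/4}\le e^k.$$
So a fixed set $U$ of at most $k$ tokens has $\det(G_h)_U<e^{-\rho|U|}$ with probability at most $e^{(k-\rho d/4)|U|}\le n^{-2|U|}$. Except with probability $4/n$, Lemma 5.1 therefore applies to every $k$-set in both heads.

*Witnesses with a margin.* Fix a query $(S,s)$, and let $F_1,F_2$ be the matrices given by Lemma 5.1. Choose independent uniform signs $\epsilon_i$, and define $t_1,t_2\in\mathbb R^k$ by $(t_{1,i},t_{2,i})=\epsilon_ip_{s_i}$. By Hoeffding's inequality, a given coordinate of $(F_h-I)t_h$ exceeds $\frac14$ in absolute value with probability at most $2e^{-1/(128\rho)}=\frac1{4k}$. Fix signs for which none of the $2k$ coordinates does.

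The vectors $m_h=F_ht_h$ satisfy $m_h^\top G_h^{-1}m_h\le\|t_h\|^2\le4k$. For a candidate $z$, put
$$y_{h,i}=\langle\varphi_h(z),\varphi_h(i)\rangle/\|\varphi_h(i)\|,$$
so that $y_h\sim\mathcal N(0,G_h)$. By Lemma 3.1 with radii $\frac14$, all $|y_{h,i}-t_{h,i}|\le\frac12$ with probability at least
$$(e^{-2k}8^{-k})^2\ge2^{-12k}\ge n^{-1/2}.$$
By Lemma 4.1, with positive probability the norm bounds hold and every query has such a candidate. Fix embeddings for which this happens. Since $|y_{h,i}|\le\frac52$, the scores of these candidates, divided by $\sqrt d$, are within $\frac34$ of their targets.

*Rounding.* Round every coordinate to the nearest multiple of $1/L$, where $L=10\sqrt d$. Each score changes by at most $2d/L=\sqrt d/5$. The scaled scores thus stay at distance less than $1$ from their targets, and the candidates are witnesses for the thresholds $\sqrt d\,\tau_h$. Finally, multiply the embeddings by $L$ and the thresholds by $L^2$. The coordinates become integers of absolute value at most $12d$, so $B=O(\log k)$. □
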